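# Detecting Mutual Excitations without Separation: The Cost of Hidden Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel and Sridhar showed that the edges among the observed nodes of a sparse, non-stationary Hawkes process on $n$ nodes can be learned in observation time $\log^{100}n$, whichever nodes are hidden. They require each node's self-excitation weight to be separated from its other weights. We drop this condition and keep their other assumptions. Suppose that each observed node has at most $k$ hidden parents. For every fixed $k\ge2$, we construct networks, with model constants depending on $k$, on which every estimator needs time $\Omega((\log n)^{(k-1)/2})$. Conversely, we give an algorithm that succeeds in time $(\log n)^{100+112k}$ for any fixed constants. The worst-case observation time is therefore $(\log n)^{\Theta(k)}$. The lower bound comes from two stationary networks that disagree about an observed edge, but whose observed moments agree up to order $k$ at all lags.

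## I. Introduction

Two event streams may burst together because they excite each other, or because both respond to something that was not recorded. Mossel and Sridhar [1] showed that these explanations can be distinguished in a broad class of Hawkes processes, with unknown time-varying baselines and kernels. Their test for an edge between $i$ and $j$ compares the orderings of two or three nearby events. It uses no other node, so its guarantee is unaffected by hidden nodes.

The test requires a *separation condition*: the self-excitation weight $w_{ii}$ must differ from every other weight $w_{ij}$ by a fixed amount. In [1] this condition serves to exclude degenerate cases of the algorithm. We ask whether another algorithm could give the same guarantee without it.

*Contributions.* We show that none can. Without separation, $k$ hidden parents can force an observation time of order $(\log n)^{(k-1)/2}$. Thus the exponent $100$ cannot be replaced by any absolute constant. We also show that time $(\log n)^{100+112k}$ suffices, so linear growth of the exponent is the correct behavior. When all nodes are observed, this gives the $\log^{100}n$ guarantee of [1] with no separation condition.

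The hard task is to distinguish $w_{ii}=w_{ij}>0$ from $w_{ii}=w_{ij}=0$. In both cases, $i$ and $j$ can be a random labeling of a single stream, and then their ordering carries no information. We must decide whether that stream excites itself. We show that $k$ hidden parents can imitate self-excitation in every moment of order at most $k$. On the other hand, certain short-time statistics of order at most $4k+3$ always expose the imitation.

*Related work.* Hawkes [2] gave a self-exciting process with the same second-order statistics as a Cox process. Jung and Lee [3] give multivariate examples and separate the two mechanisms by third-order cumulants.

Closest to our construction is the work of Petrillo [4], who proves that a stationary exponential Hawkes process is exactly a Cox process. His latent rate has infinitely many small jumps, so it cannot arise from a sparse network. The logarithmic change of variables in Section III is the one underlying his representation. We use it to match moments with finitely many hidden nodes, and then derive bounds on the observation time.

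Linkerhägner et al. [5] show that time $\Theta(\log n)$ is optimal for fully observed, weakly coupled stationary networks. Jin and Huang [6] treat hidden nodes by rank tests on covariances, under structural conditions on the network. Our lower bound uses the moment-matching method familiar from finite mixtures (see, e.g., [7]). Our algorithm combines the ordering statistics of [1] with the classical annihilating-polynomial test for finite support (see, e.g., [8]).

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathcal F_t$ for the history of all nodes up to time $t$. The letter $C$ and the notation $O(\cdot)$ hide factors that depend only on the constants of Section II-A, including $k$.

*Organization.* Section II states the model and results. Section III proves the lower bounds. Section IV describes the algorithm, Section V analyzes it, and Section VI concludes. The lemmas are proved in the Appendix.

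## II. Models and results

### A. The partially observed Hawkes process

The processes $N_1,\dots,N_n$ start with no events at time $0$ and have rates
$$\lambda_i(t)=\mu_i(t)+\sum_{j=1}^n w_{ij}\int_{(0,t]}\phi_{ij}(t,s)\,dN_j(s).$$
The following assumptions hold for all indices and all $0\le s\le t$. Their constants are fixed as $n\to\infty$.

**Assumption 1** (Baseline rates). $0<\mu_{\min}\le\mu_i(t)\le\mu_{\max}$.

**Assumption 2** (Delay kernels). Each $\phi_{ij}$ is continuous, non-negative and decreasing in its first argument, with $\phi_{ij}(s,s)=1$.

**Assumption 3** (Stability). $\int_0^t\phi_{ij}(t,s)\,ds\le\Phi$ and $\sum_jw_{ij}\int_0^t\phi_{ij}(t,s)\,ds\le1-\eta$, where $\eta\in(0,1)$.

**Assumption 4** (Smoothness). $|\mu_i'(t)|\le L\mu_i(t)$ and $|\partial_t\phi_{ij}(t,s)|\le L\phi_{ij}(t,s)$.

**Assumption 5** (Weights and sparsity). $w_{ij}\in\{0\}\cup[w_{\min},w_{\max}]$ with $w_{\min}>0$, and each row of $(w_{ij})$ has at most $d$ nonzero entries.

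These are the assumptions of [1], including the bound $\mu_{\max}$ used in its proofs, except that we omit the condition $w_{ii}-w_{ij}\ge w_{\rm sep}>0$ for $j\ne i$.

Only the nodes in a set $\mathcal O\subseteq[n]$ are observed. The *parents* of $i$ form the set $P(i)=\{q\ne i:w_{iq}>0\}$.

**Assumption 6** (Hidden parents). $|P(i)\setminus\mathcal O|\le k$ for every $i\in\mathcal O$.

### B. The cost of dropping separation

The target is the graph $G^*$ on $\mathcal O$ in which distinct nodes $i,j$ are adjacent when $w_{ij}+w_{ji}>0$. An estimator sees the events of $\mathcal O$ in $[0,T]$.

**Theorem 1.** *For every $k\ge2$, there are $c>0$ and constants for Assumptions 1–5, with $d=k+3$, such that the following holds for all large $n$. If $T\le c(\log n)^{(k-1)/2}$, then for every estimator there is a network satisfying Assumptions 1–6 on which it returns $G^*$ with probability at most $e^{-c\sqrt n}$.*

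In particular, time $\log^{100}n$ is insufficient once $k\ge202$. The proof uses one kernel that is not shift-invariant, in order to sustain rates of order $\log n$. For stationary networks, the same obstruction appears in the dependence on the baseline rates.

**Theorem 2.** *For every $k\ge2$ and $a\ge3$, there are two stationary Hawkes networks $\mathsf A$ and $\mathsf B$, each with observed nodes $i,j$ and $k$ hidden nodes, with the following properties.*

1. *They share one exponential kernel. The kernel and the weights do not depend on $a$, and the baselines are constants in $[1/2,\,2a+4]$.*
2. *The nodes $i,j$ are adjacent in $\mathsf A$ and not in $\mathsf B$.*
3. *The moment measures of $(N_i,N_j)$ of orders at most $k$ are the same in both networks.*
4. *For every $T>0$, the two laws of $(N_i,N_j)$ on $[0,T]$ are within total variation distance $C_k(T+\log a)\,a^{-(k-1)/2}$.*

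Our last result shows that the exponent in Theorem 1 is optimal up to an absolute constant factor.

**Theorem 3.** *Fix $k\ge0$ and any constants in Assumptions 1–5, and let $T=(\log n)^{100+112k}$. Then Algorithm 1 returns $G^*$ with probability $1-o(1)$, uniformly over networks satisfying Assumptions 1–6.*

## III. The lower bound

### A. Two networks with matching moments

Fix $k\ge2$, put $\beta=18k^2$, and let $a(t)\ge0$ be a locally bounded function, which we call the *drive*. Both networks have observed nodes $i,j$ and hidden nodes $q=1,\dots,k$. With $N=N_i+N_j$, their rates are
$$\lambda_i=\lambda_j=X/2,\qquad \lambda_q=r_qX+r_q'+r_q''\,a(t),\tag{1}$$
where
$$X(t)=1+\int_{s\le t}e^{-\beta(t-s)}\Big(w\,dN(s)+\sum_{q=1}^kq\,dN_q(s)\Big).$$
The pair $(N_i,N_j)$ is obtained by labeling the points of $N$ with independent fair coins. It therefore suffices to compare the laws of $N$.

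Define
$$v_w(z)=-\frac{\log(1-wz)}{w},\qquad v_0(z)=z,\qquad H(z)=\sum_{q=1}^k(e^{qz}-1).$$
Write $v=v_w(z)$, and consider the following equations for power series modulo $z^{k+1}$:
$$\begin{aligned}
\textstyle\sum_q r_q(e^{qz}-1)&\equiv\beta z+wz+(1-wz)\big(H(v)-\beta v\big),\\
\textstyle\sum_q r'_q(e^{qz}-1)&\equiv H(v)+\beta(v-z),\\
\textstyle\sum_q r''_q(e^{qz}-1)&\equiv H(v).
\end{aligned}\tag{2}$$
Each line is a linear system with the invertible matrix $(q^m)_{m,q\in[k]}$. The solutions are continuous in $w$, and they all equal $1$ at $w=0$. Fix $w_*\in(0,1]$ for which they all lie in $[1/2,2]$.

- **Network $\mathsf A$** has $w=w_*$ and $r_q=r_q'=r_q''=1$.
- **Network $\mathsf B$** has $w=0$, and its coefficients $r_q,r_q',r_q''$ solve (2) at $w_*$.

We use the branching description of Hawkes processes [9]. Call a term $e^{-\beta(t-s)}\mathbf 1(t>s)$ in $X$ a *pulse* at time $s$. A pulse produces a Poisson process of events, and each of these starts an independent family. Record each family by its finite set $\chi$ of observed event times, and let $\Gamma_s$ be the intensity measure of these sets. Let $Q_{q,s}$ be the law of $\chi$ for the family of a $q$-event at time $s$. Put
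$$\nu_s=\beta\Gamma_s+\sum_q\big(r_q'+r_q''a(s)\big)Q_{q,s}.$$
This measure has mass at most $C(1+a(s))$.

A *cluster process with intensity $M$* is the superposition of the sets in a Poisson process with intensity $M$. Since $1=e^{-\beta t}+\beta\int_0^te^{-\beta(t-s)}ds$, the process $N$ started at time $0$ is a cluster process with intensity $\Gamma_0+\int_0^\infty\nu_s\,ds$. For a constant drive, the stationary version has intensity $\int_{\mathbb R}\nu_s\,ds$.

Let $\pi_{m,s}$ be the $m$th factorial moment measure of $\nu_s$. Let $\kappa_s$ be the measure on singletons $\{t\}$ with density $\frac12e^{-2}e^{-\beta(t-s)}\mathbf 1(t>s)$.

**Lemma 1.** *For every $s$:*

*(a) $\pi^{\mathsf A}_{m,s}=\pi^{\mathsf B}_{m,s}$ for $1\le m\le k$.*

*(b) In both networks and for all $m\ge1$, $\pi_{m,s}$ has a density satisfying*
$$\|\pi_{m,s}\|_1\le C(1+a(s))\,m!\,4^{-m},\qquad\|\pi_{m,s}\|_\infty\le C(1+a(s))(6km)^m.$$

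*(c) In both networks, $\nu_s\ge a(s)\kappa_s$.*

### B. From moments to observation time

By Lemma 1(c), a large drive produces a dense Poisson background. This background hides the unmatched moments.

**Lemma 2.** *Suppose that $a(s)\ge a_0\ge1$ on $[t_0,t_1]$. Let $R^{\mathsf A}$ be the law on $(-\infty,t_1]$ of the cluster process with intensity*
$$M^{\mathsf A}=a_0\int_{t_0-1}^{t_0}\kappa_s\,ds+\int_{t_0}^{t_1}\nu_s^{\mathsf A}\,ds,$$
*and define $R^{\mathsf B}$ likewise. Then*
$$d_{\rm TV}(R^{\mathsf A},R^{\mathsf B})\le Ca_0^{-(k+1)/2}\int_{t_0}^{t_1}a(s)\,ds.$$

*Proof of Theorem 2.* Take the constant drive $a$. Properties 1 and 2 follow from (1). The factorial cumulant measures of $N$ are $\int\pi_{m,s}\,ds$, so Lemma 1(a) gives property 3.

Apply Lemma 2 with $a_0=a$, $t_0=-\log a$ and $t_1=T$. It remains to account for the omitted families, whose intensity is at most $\int_{-\infty}^{t_0}\nu_s\,ds$. Including all descendants, the mean contribution of a pulse to $X$ decays at rate $\beta-w-\sum_qqr_q\ge\beta/2$. Hence $\pi_{1,s}(t)\le Cae^{-\beta(t-s)/2}$. An omitted family therefore has a point after time $0$ with probability at most $Ca^{1-\beta/2}\le Ca^{-(k-1)/2}$. This proves property 4. ∎

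*Proof of Theorem 1.* We may assume that $T=c(\log n)^{(k-1)/2}>2$.

*Step 1: a random drive.* Add an observed node $z$ with baseline $1$, self-excitation weight $1/2$, kernel $e^{-(t-s)}$ and no parents. Let it supply the drive
$$a(t)=\frac1{24}\int_0^te^{-\vartheta(s)(t-s)}\,dN_z(s),\qquad\vartheta(s)=\max\{1/T,\ \min(s-1,1)\}.$$
The integral of this kernel over $s\in[0,t]$ is at most $3$. We obtain two *blocks* of $k+3$ nodes, of types $\mathsf A$ and $\mathsf B$. Both satisfy Assumptions 1–6 with
$$\mu_{\min}=\tfrac12,\quad\mu_{\max}=4,\quad\Phi=3,\quad\eta=\tfrac12,\quad L=\beta,$$
$$w_{\min}=\min\{w_*/2,\,1/48\},\quad w_{\max}=2k,\quad d=k+3.$$
The law of $N_z$ is the same in both. Given $N_z$, the remaining nodes follow (1).

*Step 2: an early burst.* For a large integer $K$, let $\mathcal E$ be the event that $z$ has exactly $K$ events in $(0,1]$, none in $(1,2]$, and at most $4T+2K$ in $(2,T]$.

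On a path meeting the first two conditions, the rate just before the $l$th event is at least $l/(2e)$ for $l\le K$. The integrated rate on $[0,2]$ is at most $2+K/2$. Integrating the likelihood over ordered event times shows that these two conditions have probability at least $(2e)^{-K}e^{-2-K/2}$. Given such a path, the expected number of events in $(2,T]$ is at most $2T+K$. Markov's inequality now gives $\mathbb P(\mathcal E)\ge e^{-CK}$.

*Step 3: overlap of the block laws.* Condition on a path of $N_z$ in $\mathcal E$. Then
$$a\le K\text{ on }[0,2],\qquad a\ge a_0:=K/(24e)\text{ on }[1,T],\qquad\int_2^Ta(s)\,ds\le KT.$$
Lemma 2 on $[2,T]$ gives $d_{\rm TV}(R^{\mathsf A},R^{\mathsf B})\le CTK^{-(k-1)/2}$.

By Lemma 1(c), the true intensity $\Gamma_0+\int_0^T\nu_s\,ds$ exceeds the intensity in Lemma 2 by a non-negative measure of mass at most $CK$. This excess produces no family with probability at least $e^{-CK}$. So the two conditional laws of $N$ dominate $e^{-CK}R^{\mathsf A}$ and $e^{-CK}R^{\mathsf B}$, respectively. The laws $\mathbb P^{\mathsf A},\mathbb P^{\mathsf B}$ of the observed part of a block thus satisfy
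$$1-d_{\rm TV}(\mathbb P^{\mathsf A},\mathbb P^{\mathsf B})\ge e^{-C_1K}\big(1-CTK^{-(k-1)/2}\big),$$
where $C_1$ depends only on $k$. Take $K=\lfloor\log n/(2C_1)\rfloor$ and then $c$ small. The right side is at least $n^{-1/2}/2$.

*Step 4: many blocks.* Use $\lfloor n/(k+3)\rfloor$ disjoint blocks with independent uniform types, and make the remaining nodes isolated with rate $1$. The graph $G^*$ determines all the types. Since the blocks are independent, any estimator finds all the types with probability at most
$$\big(1-n^{-1/2}/4\big)^{\lfloor n/(k+3)\rfloor}\le e^{-c\sqrt n}.$$
The same bound holds for at least one fixed choice of types. ∎

## IV. Estimation algorithm

Set $\ell=\log n$, $h=\ell^{-6}$ and $\epsilon=h^2$. We use the windows $(t,t+h]$ for $t=0,h,\dots,(\lfloor T/h\rfloor-1)h$, and write $\langle\cdot\rangle$ for the average over these values of $t$.

### A. Pairs and triples

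Let $\omega=\omega_1\cdots\omega_r$ be a word of $r\le3$ nodes. Split the window into equal consecutive intervals $I_1,\dots,I_r$, and define
$$Y_\omega(t)=\prod_{l=1}^r\frac{N_{\omega_l}(I_l)}{|I_l|},\qquad x_\omega(t)=\prod_{l=1}^r\Big(\lambda_{\omega_l}(t)+\sum_{m<l}w_{\omega_l\omega_m}\Big).$$
As in [1], $Y_\omega$ estimates $x_\omega$. With $y_\omega=\langle Y_\omega\rangle$, define for each pair $i,j$
$$D_0=y_{ii}y_{jj}-y_{ij}y_{ji},\qquad D_1=y_{ij}-y_{ji},$$
$$D_2=y_{iij}-y_{iji},\qquad D_3=y_{iji}-y_{jii},\qquad D_4=y_{jij}-y_{jji}.$$
We will see that these five numbers decide the edge once we know whether $w_{ii}>0$.

### B. Detecting self-excitation

Let $N_-$ and $N_+$ count the $i$-events in the first and last $\epsilon$ units of the window. For $S\subseteq\mathcal O\setminus\{i\}$, define $Z_m^{i,S}(t)$ by
$$h\sum_{m\ge0}Z_m^{i,S}(t)\frac{\zeta^m}{m!}=\Big(1-\frac\zeta\epsilon\Big)^{N_-}\Big(1+\frac\zeta\epsilon\Big)^{N_+}\mathbf 1(\text{no node of $S$ fires in the window}).\tag{3}$$
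These statistics measure moments of the change in the rate of $i$ across the window. Suppose that $w_{ii}=0$ and that $S$ contains the observed parents of $i$. Then only $k$ jump sizes remain, so the moments should be annihilated by a polynomial vanishing at those sizes.

Accordingly, view a vector $J=(J_2,\dots,J_{4k+3})$ as the linear functional on polynomials with $J[y^m]=J_m$, and put
$$\Delta(J)=\min_{c\in[0,w_{\max}]^k}\ \max_{0\le r\le2k+1}\Big|J\Big[y^{2+r}\prod_{q=1}^k(y-c_q)^2\Big]\Big|.$$
The function $\Delta$ is Lipschitz and positively homogeneous. For a function $J(\zeta)$ analytic at $0$, we define $\Delta(J)$ using $J_m=J^{(m)}(0)$.

### C. Algorithm description

**Algorithm 1** (Detecting mutual excitations without separation)

*Input:* the events of $\mathcal O$ in $[0,T]$, and $n,k,d,w_{\max}$.

1. Mark $i\in\mathcal O$ if every $S_0\subseteq\mathcal O\setminus\{i\}$ of size at most $d$ is contained in some $S\subseteq\mathcal O\setminus\{i\}$ of size at most $2d$ with $\Delta(\langle Z^{i,S}\rangle)>1/\ell$.
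2. For each pair $i<j$ in $\mathcal O$, add the edge $\{i,j\}$ if either
   - $\max_{1\le l\le4}|D_l|>\ell^{-5/2}$, or
   - $i$ is marked and $|D_0|\le\ell^{-1/4}$.
3. Return the resulting graph.

## V. Analysis of Algorithm 1

Let $\Lambda=C_0\log n$, with $C_0$ from Lemma 7 in Appendix A, and let $\mathcal E_t=\{\max_p\lambda_p(t)\le\Lambda\}$. Throughout, $n$ is large. The first lemma is a variant of [1, Lemma 1].

**Lemma 3.** *On $\mathcal E_t$, every word of length at most $3$ satisfies $\mathbb E[Y_\omega(t)\mid\mathcal F_t]=x_\omega(t)+O(\Lambda^3h)$.*

For $s\ge t$, let
$$b_p(s)=\mu_p(s)+\sum_qw_{pq}\int_{(0,t]}\phi_{pq}(s,r)\,dN_q(r)$$
be the part of $\lambda_p(s)$ that is determined at time $t$. Define the drift $\xi_i(t)=(b_i(t+h)-b_i(t))/h$. Since $|b_i'|\le Lb_i$, we have $|\xi_i(t)|\le2L\lambda_i(t)$.

**Lemma 4.** *Let $|S|\le2d$ and $w=w_{ii}$. There is a number $\gamma_i(t)\in[0,L]$ such that, on $\mathcal E_t$ and for $2\le m\le4k+3$,*
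$$\mathbb E[Z_m^{i,S}(t)\mid\mathcal F_t]=J_t^{(m)}(0)+O(\Lambda^2h),$$
*where, with all rates and coefficients evaluated at $t$,*
$$J_t(\zeta)=(\xi_i+w\gamma_i\lambda_i\zeta)\,v_w(\zeta)+\sum_{q\in P(i)\setminus S}(\lambda_q-w_{qi}\lambda_i\zeta)\,e^{w_{iq}v_w(\zeta)}.\tag{4}$$

The next lemma shows that $\Delta$ detects self-excitation in functions of this form.

**Lemma 5.** *Let $c_1,\dots,c_k\in(0,w_{\max}]$, and let*
$$J(\zeta)=(\xi+\sigma\zeta)v_w(\zeta)+\sum_{q=1}^k(\alpha_q-\alpha_q'\zeta)e^{c_qv_w(\zeta)}$$
*have real coefficients. If $w=\sigma=0$, then $\Delta(J)=0$. If $w>0$ and $\xi\ne0$, then $\Delta(J)>0$.*

**Lemma 6.** *If $T=\ell^{100+112k}$, then the following hold with probability $1-o(1)$. The event $\mathcal E_t$ occurs at every window endpoint. Moreover,*
$$y_\omega=\langle x_\omega\rangle+O(\ell^{-3}),\qquad\langle Z_m^{i,S}\rangle=\langle J_t^{(m)}(0)\rangle+O(\ell^{-3})$$
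*for all words over $[n]$ of length at most $3$, and all $i,S,m$ as in Lemma 4.*

*Proof of Theorem 3.* We work on the event of Lemma 6.

*Step 1: node $i$ is marked if and only if $w_{ii}>0$.* Let $S\supseteq P(i)\cap\mathcal O$ with $|S|\le2d$. The sum in (4) then has at most $k$ terms. After padding with zero terms, $\langle J_t\rangle$ has the form in Lemma 5.

If $w_{ii}=0$, then $\Delta(\langle Z^{i,S}\rangle)=O(\ell^{-3})$ for every such $S$. The choice $S_0=P(i)\cap\mathcal O$ shows that $i$ is not marked.

Suppose that $w_{ii}>0$, and put $\bar\lambda=\sum_{q\in P(i)\cup\{i\}}\langle\lambda_q\rangle\ge\mu_{\min}$. All kernels exceed $1/2$ at lags up to $h$, so
$$\lambda_i(t+h)\ge\lambda_i(t)+h\xi_i(t)+\frac{hw_{\min}}2\sum_{q\in P(i)\cup\{i\}}Y_q(t).$$
Summing over windows and using $\Lambda/T\to0$ gives
$$\langle\xi_i\rangle\le-\frac{w_{\min}}2\bar\lambda+o(1)\le-\frac{w_{\min}}4\bar\lambda.$$
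The parameters of $\langle J_t\rangle/\bar\lambda$ therefore lie in the compact set
$$w,c_q\in[w_{\min},w_{\max}],\qquad-2L\le\xi\le-w_{\min}/4,$$
$$\sigma\in[0,Lw_{\max}],\qquad\alpha_q\in[0,1],\qquad\alpha_q'\in[0,w_{\max}].$$
On this set $\Delta$ is continuous and, by Lemma 5, positive. It is thus bounded below by a constant $\delta>0$, and
$$\Delta(\langle Z^{i,S}\rangle)\ge\delta\mu_{\min}-O(\ell^{-3})>1/\ell.$$
Taking $S=S_0\cup(P(i)\cap\mathcal O)$ for each $S_0$ shows that $i$ is marked.

*Step 2: the edges.* Expanding the definition of $x_\omega$ gives the following identities, each up to an error $O(\ell^{-3})$:
$$\begin{aligned}
D_1&=w_{ji}\langle\lambda_i\rangle-w_{ij}\langle\lambda_j\rangle,\\
D_2&=w_{ji}y_{ii}-w_{ij}y_{ij},\\
D_4&=w_{ji}y_{ji}-w_{ij}y_{jj},\\
D_2-D_3&=w_{ji}(w_{ii}-w_{ij})\langle\lambda_i\rangle-(w_{ii}+w_{ij})D_1.
\end{aligned}\tag{5}$$

Suppose that $w_{ij}=w_{ji}=0$. Then $D_1,\dots,D_4$ are $O(\ell^{-3})$, so the first rule does not add the edge. If $i$ is marked, then $w_{ii}\ge w_{\min}$, and the Cauchy–Schwarz inequality gives
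$$\begin{aligned}
D_0&=\big(\langle\lambda_i^2\rangle+w_{ii}\langle\lambda_i\rangle\big)\big(\langle\lambda_j^2\rangle+w_{jj}\langle\lambda_j\rangle\big)-\langle\lambda_i\lambda_j\rangle^2+O(\ell^{-1})\\
&\ge w_{\min}\mu_{\min}^3-o(1).
\end{aligned}$$
So the second rule does not add it either.

Now suppose that $i,j$ are adjacent and that the first rule does not add the edge. The first line of (5) forces both $w_{ij}$ and $w_{ji}$ to be positive. The last line then gives $w_{ii}=w_{ij}+o(1)>0$, so $i$ is marked. Finally,
$$w_{ji}D_0=(w_{ji}y_{ii}-w_{ij}y_{ij})y_{jj}-(w_{ji}y_{ji}-w_{ij}y_{jj})y_{ij}=O(\ell^{-5/2}\Lambda^2).$$
Hence $|D_0|=O(\ell^{-1/2})$, and the second rule adds the edge. ∎

The proof yields two variants. First, we may set $k=d$ and mark $i$ when $\Delta(\langle Z^{i,\emptyset}\rangle)>1/\ell$. Each edge is then decided from its two endpoints alone, in time $(\log n)^{100+112d}$. Second, if all observed nodes are known to be self-exciting, we may mark them all. Only the statistics $Y_\omega$ are then needed, and time $\log^{100}n$ suffices for every $k$.

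## VI. Conclusion

The separation condition of [1] is not needed for recovery in polylogarithmic time. Without it, however, the worst-case exponent grows linearly in the number of hidden parents. The extra cost comes from deciding which nodes excite themselves. Our slopes $1/2$ and $112$ do not match, and we leave the optimal slope open.

## Appendix

### A. Preliminary results

Given $\mathcal F_t$, the events in $(t,t']$ form a Hawkes process with baselines $b_p$. The branching description and the exponential formula for Poisson processes give, for test functions $f_p$ on $(t,t']$,
$$\mathbb E\Big[\prod_p\prod_{s\in N_p\cap(t,t']}(1+f_p(s))\,\Big|\,\mathcal F_t\Big]=\exp\Big(\sum_p\int_t^{t'}b_pu_p\Big),\tag{6}$$
where
$$u_p=(1+f_p)e^{g_p}-1,\qquad g_p(s)=\sum_qw_{qp}\int_s^{t'}\phi_{qp}(r,s)u_q(r)\,dr.\tag{7}$$
Here $1+u_p(s)$ is the expected product over the family of a $p$-event at time $s$. For $f\ge0$, the function $u$ is the increasing limit of the iteration (7) started at $0$, which adds one generation at a time.

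Write $\|f\|=\sum_p\int|f_p|$. We have $|\prod(1+f)-1|\le\prod(1+|f|)-1$. So whenever the solution for $|f|$ has finite norm, the formulas extend to complex $f$ and are analytic in its parameters.

By Assumptions 2 and 5,
$$|g_p(s)|\le w_{\max}\|u\|,\qquad\sum_p|g_p(s)|\le dw_{\max}\|u\|.\tag{8}$$
On a window of length $h$, one iteration maps a function of norm $x$ to one of norm at most $e^{w_{\max}x}(\|f\|+hdw_{\max}x)$. For small $h$, induction gives
$$\|f\|\le\frac1{100w_{\max}}\quad\Longrightarrow\quad\|u\|\le4\|f\|.\tag{9}$$

**Lemma 7.** *There is a constant $C_0$ such that $\mathbb P(\lambda_i(t)>C_0\log n)=O(n^{-2})$ for all $i$ and $t$.*

*Proof.* Choose $\delta>0$ with $e^{w_{\max}\delta}(1-\eta)\le1-\eta/2$, and put $\theta=\eta\delta/2$. Apply (6) on $(0,t]$ with $1+f_p(s)=\exp(\theta w_{ip}\phi_{ip}(t,s))$. Then $u_p=e^{G_p}-1$, where $G_p=\theta w_{ip}\phi_{ip}(t,\cdot)+g_p$. By (8), Fubini's theorem and Assumption 3,
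$$G_p\le w_{\max}(\theta+\|u\|),\qquad\|G\|\le(1-\eta)(\theta+\|u\|).$$
The iteration therefore preserves the bound $\theta+\|u\|\le\delta$. Hence $\mathbb Ee^{\theta\lambda_i(t)}\le e^{\delta\mu_{\max}}$, and we may take $C_0=2/\theta$. ∎

Below, the expression $(1-e^{-wx})/w$ is read as $x$ when $w=0$. Its inverse near $0$ is $v_w$.

### B. Matching moments: Proof of Lemma 1

For a test function $f$, let $V(s)=\int\big(\prod_{t\in\chi}(1+f(t))-1\big)\Gamma_s(d\chi)$. An observed event adds $w$ pulses to $X$, and a $q$-event adds $q$ pulses. Hence
$$V(s)=\int_s^\infty e^{-\beta(t-s)}\Big[(1+f(t))e^{wV(t)}-1+\sum_qr_q(e^{qV(t)}-1)\Big]dt\tag{10}$$
and
$$\sum_{m\ge1}\frac1{m!}\int f^{\otimes m}d\pi_{m,s}=\beta V(s)+\sum_q\big(r_q'+r_q''a(s)\big)(e^{qV(s)}-1).\tag{11}$$

*Part (b).* Suppose that $f\ge0$, and that either $f\le4$ or $\int f\le1/(6k)$. If $0\le V\le1/k$, the right side of (10) is at most
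$$3\int_s^\infty e^{-\beta(t-s)}f(t)\,dt+\frac{6k}\beta\le\frac1k.$$
Iterating over generations gives $V\le1/k$, so (11) is at most $C(1+a(s))$.

The choice $f=4$ gives the $L^1$ bound. For intervals $B_1,\dots,B_m$, choose $f=(6km)^{-1}\sum_l\mathbf 1_{B_l}/|B_l|$. By symmetry, the $m$th term of (11) is at least
$$(6km)^{-m}\,\frac{\pi_{m,s}(B_1\times\dots\times B_m)}{|B_1|\cdots|B_m|}.$$
This gives a density with the stated $L^\infty$ bound.

*Part (a).* Replace $f$ by $\zeta f$, where $|f|\le1$ and $f$ has compact support. By part (b), $V$ is analytic in $\zeta$ near $0$. Put $W=(1-e^{-wV})/w$, using each network's own value of $w$. Differentiating (10) and multiplying by $e^{-wV}=1-wW$ gives
$$-\partial_sW=\zeta f+\Psi(W).$$
Here, with $v=v_{w_*}(z)$,
$$\Psi^{\mathsf A}(z)=w_*z+(1-w_*z)(H(v)-\beta v),\qquad\Psi^{\mathsf B}(z)=-\beta z+\sum_qr_q(e^{qz}-1).$$
These agree modulo $z^{k+1}$ by the first line of (2).

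Write $W=\sum_{m\ge1}W_m\zeta^m$. Each $W_m$ vanishes to the right of the support of $f$. It solves a linear differential equation determined by $f$, by $W_1,\dots,W_{m-1}$, and by the first $m$ Taylor coefficients of $\Psi$. By induction, $W_m^{\mathsf A}=W_m^{\mathsf B}$ for $m\le k$.

As a function of $z=W(s)$, the right side of (11) equals $\beta v+(1+a(s))H(v)$ in $\mathsf A$. In $\mathsf B$ it equals $\beta z+\sum_q(r_q'+r_q''a(s))(e^{qz}-1)$. These agree modulo $z^{k+1}$ by the other two lines of (2). Thus $\int f^{\otimes m}d\pi_{m,s}$ is the same in both networks for $m\le k$, and polarization gives (a).

*Part (c).* Every event in (1) has at most one child in expectation. Consider an event of hidden node $1$ at time $s$. The probability density that its only child is an observed, childless event at time $t$ is at least $e^{-1}\cdot e^{-\beta(t-s)}\cdot e^{-1}$. Since $r_1''\ge1/2$, the claim follows. ∎

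### C. Smoothing by the Poisson background: Proof of Lemma 2

For $\theta\in[0,1]$, let $N^\theta$ be the cluster process with intensity $M^\theta=\theta M^{\mathsf A}+(1-\theta)M^{\mathsf B}$. Let $F$ be a $[0,1]$-valued function of the points in $(-\infty,t_1]$, and put $\bar F(\chi)=\mathbb EF(N^\theta+\chi)$. The perturbation formula for finite Poisson processes [10, Ch. 19] states that
$$\frac d{d\theta}\mathbb EF(N^\theta)=\int\big(\bar F(\chi)-\bar F(\emptyset)\big)(M^{\mathsf A}-M^{\mathsf B})(d\chi).\tag{12}$$
Define the iterated differences
$$F_m(x_1,\dots,x_m)=\sum_{B\subseteq[m]}(-1)^{m-|B|}\bar F(\{x_l:l\in B\}).$$
They satisfy $|F_m|\le2^m$, and they vanish if some $x_l>t_1$.

Let $I=[t_0,t_1]$. By Lemma 1(c), $M^\theta$ dominates the measure on singletons in $I$ with constant density $\rho=a_0e^{-2}(1-e^{-\beta})/(2\beta)$. So $N^\theta$ is the sum of a rate-$\rho$ Poisson process $\Pi$ on $I$ and an independent process. The Fock space identity [10, Ch. 18], applied to the bounded function $\mathbb E[F(N^\theta)\mid\Pi]$ of $\Pi$, states that
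$$\sum_{m\ge1}\frac{\rho^m}{m!}\int_{I^m}F_m^2=\operatorname{Var}\big(\mathbb E[F(N^\theta)\mid\Pi]\big)\le1.\tag{13}$$

The measure $\nu_s$ places no points before $s$. For $s\in I$, inclusion–exclusion therefore gives
$$\int\big(\bar F(\chi)-\bar F(\emptyset)\big)\nu_s(d\chi)=\sum_{m\ge1}\frac1{m!}\int_{I^m}F_m\,\pi_{m,s}.$$
By Lemma 1(b), the $m$th term has absolute value at most $Ca(s)2^{-m}$, which also justifies the expansion. The Cauchy–Schwarz inequality, (13) and $\|\pi\|_2^2\le\|\pi\|_1\|\pi\|_\infty$ give the second bound $Ca(s)(6km/\rho)^{m/2}$.

The terms with $m\le k$ cancel in (12), by Lemma 1(a). For the rest,
$$\sum_{m>k}\min\{(6km/\rho)^{m/2},\,2^{-m}\}\le C\rho^{-(k+1)/2}.$$
This is immediate for bounded $\rho$. For large $\rho$, the terms with $m\le2k+2$ are each of the required order. Those with $2k+2<m\le\sqrt\rho$ are at most $(6k/\sqrt\rho)^{m/2}$, and the others sum to at most $2^{1-\sqrt\rho}$. Integrating over $s$ and $\theta$ proves the lemma. ∎

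### D. Short words: Proof of Lemma 3

Shift the window to $(0,h]$. In (6), take
$$f_p=\sum_l\zeta_l\,\mathbf 1(p=\omega_l)\,\mathbf 1_{I_l}/|I_l|,\qquad|\zeta_l|\le1/\Lambda.$$
The coefficient of $\zeta_1\cdots\zeta_r$ on the left side is $\mathbb E[Y_\omega\mid\mathcal F_t]$. By (8) and (9), $\|u\|=O(1/\Lambda)$, and $u_p=f_pe^{g_p}$ up to a remainder of norm $O(h/\Lambda)$.

Let $z_l=\int_{I_l}u_{\omega_l}$ and $U_l(s)=\int_{I_l\cap(s,h]}u_{\omega_l}$. Write $w_l=w_{\omega_l\omega_l}$. The kernels equal $1+O(h)$ on the window, so for $s\in I_l$,
$$g_{\omega_l}(s)=w_lU_l(s)+\sum_{m>l}w_{\omega_m\omega_l}z_m+O(h/\Lambda).$$
Multiply $u_{\omega_l}=-U_l'$ by $e^{-w_lU_l}$ and integrate over $I_l$. This yields
$$z_l=v_{w_l}\Big(\zeta_l\exp\sum_{m>l}w_{\omega_m\omega_l}z_m\Big)+O(h/\Lambda).$$
Let $\hat z_r,\dots,\hat z_1$ solve this recursion without the error terms. Since $b_p=\lambda_p(1+O(h))$, the right side of (6) equals $\exp(\sum_l\lambda_{\omega_l}\hat z_l)+O(h)$.

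Only $\hat z_1$ depends on $\zeta_1$. The coefficient of $\zeta_1$ in the main term is thus
$$\lambda_{\omega_1}\exp\Big(\sum_{m>1}(\lambda_{\omega_m}+w_{\omega_m\omega_1})\hat z_m\Big).$$
Repeating this for $\zeta_2,\dots,\zeta_r$ gives $x_\omega$. By Cauchy's estimate, the error term contributes $O(\Lambda^rh)$. ∎

### E. Rate increments: Proof of Lemma 4

Shift the window to $(0,h]$. Put $I_-=(0,\epsilon]$, $I_+=(h-\epsilon,h]$ and $f_0=(\mathbf 1_{I_+}-\mathbf 1_{I_-})/\epsilon$. The right side of (3) is the product in (6) for
$$f_i=\zeta f_0,\qquad f_p=-1\ \ (p\in S),\qquad f_p=0\ \text{ otherwise}.$$
All estimates below are uniform in $|\zeta|\le1/(400w_{\max})$, where (9) applies. Write $v=v_w(\zeta)$, and recall that $\epsilon=h^2$.

*Step 1: leading order.* Let $V(s)=\int_s^hu_i$. By (8), $\sum_{p\ne i}|u_p(s)|=O(1)$, and $u_i=O(1)$ outside $I_\pm$. Consequently
$$\sum_p|g_p(s)-w_{ip}V(s)|=O(h).\tag{14}$$
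In particular, $\psi:=g_i-wV=O(h)$. By (7), the function $W=(1-e^{-wV})/w$ satisfies $W(h)=0$ and
$$-W'=\zeta f_0+wW+(1+\zeta f_0)(e^\psi-1).\tag{15}$$
On $[\epsilon,h-\epsilon]$ we thus have $W=\zeta+O(h)$ and $V=v+O(h)$.

For $p\ne i$, set $\hat u_p=-1$ if $p\in S$, and $\hat u_p=e^{w_{ip}v}-1$ otherwise. Then $\hat u_p=0$ outside $P(i)\cup S$, and (14) gives
$$\sum_{p\ne i}\int_0^h|u_p-\hat u_p|=O(h^2).\tag{16}$$

*Step 2: the value of $V(0)$.* By definition,
$$\psi(s)=-w\int_s^h\big(1-\phi_{ii}(r,s)\big)u_i(r)\,dr+\sum_{q\ne i}w_{qi}\int_s^h\phi_{qi}(r,s)u_q(r)\,dr.$$
On $I_+$ this is $O(\epsilon)$. For $s\in I_-$, the part of the first integral outside $I_+$ is $O(h^2)$. The part over $I_+$ equals $(1-\phi_{ii}(h,s))v+O(h^2)$. Define
$$\gamma_i=\frac1{h\epsilon}\int_{I_-}\big(1-\phi_{ii}(h,s)\big)\,ds\in[0,L].$$
By (16), the average of $\psi$ over $I_-$ is $-hw\gamma_iv+h\sum_{q\ne i}w_{qi}\hat u_q+O(h^2)$.

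Now integrate (15) over the window and use $\int f_0=0$. This gives $W(0)=O(h)$, and more precisely
$$V(0)=W(0)+O(h^2)=h\zeta\Big(w+w\gamma_iv-\sum_{q\ne i}w_{qi}\hat u_q\Big)+O(h^2).$$

*Step 3: the generating function.* Integration by parts gives
$$\int_0^hb_iu_i=\lambda_iV(0)+\int_0^hb_i'V=\lambda_iV(0)+h\xi_iv+O(\Lambda h^2).$$
By (16),
$$\sum_{p\ne i}\int_0^hb_pu_p=h\sum_{p\ne i}\lambda_p\hat u_p+O(\Lambda h^2).$$
The exponent in (6) is therefore $h(J_t(\zeta)+A(\zeta))+O(\Lambda h^2)$, where $A$ is affine in $\zeta$ and both $J_t$ and $A$ are $O(\Lambda)$. Its exponential is $1+h(J_t+A)+O(\Lambda^2h^2)$. Cauchy's estimate for derivatives of order $m\ge2$ completes the proof. ∎

### F. The annihilation test: Proof of Lemma 5

Suppose that $w=\sigma=0$. For every polynomial $U$ divisible by $y^2$, we have
$$J[U]=\sum_q\big(\alpha_qU(c_q)-\alpha_q'U'(c_q)\big).$$
This vanishes when $U$ has a double root at each $c_q$. Hence $\Delta(J)=0$.

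Suppose that $w>0$ and $\xi\ne0$, and put $z=1-w\zeta$. Then $v_w=-w^{-1}\log z$ and $e^{c_qv_w}=z^{-c_q/w}$. Differentiating twice gives
$$J''(\zeta)=(w\xi+\sigma)z^{-2}+\sigma z^{-1}+\sum_\theta C_\theta z^{-\theta-2}$$
for some real numbers $C_\theta$. Here $\theta$ ranges over the nonzero values among $c_q/w$ and $c_q/w-1$. Each such $\theta$ exceeds $-1$, so no term of the sum is a multiple of $z^{-1}$ or $z^{-2}$. The first two coefficients differ by $w\xi\ne0$. Thus $J''$ is a nontrivial combination of at most $2k+2$ distinct powers $z^{-p}$ with $p\ge1$.

The function $(1-w\zeta)^{-p}$ is the moment generating function of the Gamma law with shape $p$ and scale $w$. Hence
$$J_{m+2}=\int_0^\infty y^mg(y)e^{-y/w}\,dy\qquad(m\ge0),$$
where $g$ is a nontrivial combination of at most $2k+2$ real powers of $y$. By Rolle's theorem and induction on the number of powers, $g$ has at most $2k+1$ positive zeros. So there is a nonzero polynomial $U$ of degree at most $2k+1$ with $Ug\ge0$ on $(0,\infty)$.

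For every $c'\in[0,w_{\max}]^k$, it follows that
$$J\Big[y^2U(y)\prod_q(y-c_q')^2\Big]>0.$$
The maximum in the definition of $\Delta$ is therefore positive at every $c'$. By compactness, $\Delta(J)>0$. ∎

### G. Concentration: Proof of Lemma 6

The claim about $\mathcal E_t$ follows from Lemma 7 and a union bound.

Let $Y(t)$ be any of the statistics $Y_\omega(t)$ or $Z_m^{i,S}(t)$. Let $K(t)$ count the events in the window at the nodes of $\omega$, or at $i$, respectively. Taking $f_p=1$ on these nodes in (6) and (9) gives, on $\mathcal E_t$,
$$\mathbb E[2^{K(t)}\mid\mathcal F_t]\le e^{24\Lambda h}\le2.\tag{17}$$
We also have $|Y_\omega|\le(3K/h)^3$ and $|Z_m^{i,S}|\le K^m/(h\epsilon^m)$. Thus
$$\tilde Y(t)=Y(t)\,\mathbf 1\big(\mathcal E_t,\ K(t)\le\ell^2\big)$$
is bounded in absolute value by $B=\ell^{56k+48}$.

By (17), this truncation changes the conditional mean on $\mathcal E_t$ by $e^{-\Omega(\ell^2)}$. With probability $1-o(1)$, it changes no statistic in any window.

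There are $\lfloor\ell^{112k+106}\rfloor$ windows. Azuma's inequality gives
$$\mathbb P\Big(\big|\langle\tilde Y-\mathbb E[\tilde Y\mid\mathcal F_t]\rangle\big|>\ell^{-3}\Big)\le2\exp\Big(-\frac{\lfloor\ell^{112k+106}\rfloor\,\ell^{-6}}{8B^2}\Big)=e^{-\Omega(\ell^4)}.$$
Take a union bound over the $O(n^{2d+3})$ statistics. The errors in Lemmas 3 and 4 are $O(\ell^{-3})$, so the lemma follows. ∎
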